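# No Linear Unbiased Incremental Estimator Makes Nesterov's Momentum Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Directly accelerated variance reduced methods rely on an extra "negative momentum". A natural hope is that classical momentum would suffice if the gradient estimator were good enough. We prove that this fails for every linear unbiased incremental estimator with polynomially bounded weights, whatever its memory, sampling rule, evaluation points and batch size. For $n$ components and condition number $\kappa\ge n^{6/5}$, Nesterov's or Polyak's momentum with constant parameters needs $\widetilde\Omega(n^{6/11}\sqrt\kappa)$ gradients per unit of $\log(1/\epsilon)$, whereas $\mathcal O(\sqrt{n\kappa})$ is attainable. For the SAGA estimator we determine the order of the complexity at every batch size, and its minimum is $\Theta(n+\min\{\kappa,n^{2/3}\sqrt\kappa\})$. In particular, the iterates of the AIGD algorithm do not converge at the published rate under any choice of parameters.

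## 1 Introduction

Variance reduced methods such as SVRG [Johnson and Zhang, 2013] and SAGA [Defazio *et al.*, 2014] are standard tools for the problem

$$\min_{x\in\mathbb R^d}\;F(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x),\tag{1}$$

where the $f_i$ are smooth and convex and $h$ is strongly convex. They need $\mathcal O((n+\kappa)\log(1/\epsilon))$ gradients, where $\kappa$ is the condition number. We call the factor in front of $\log(1/\epsilon)$ the *cost* of a method.

Katyusha [Allen-Zhu, 2018], MiG [Zhou *et al.*, 2018] and SSNM [Zhou *et al.*, 2019] lower the cost to $\mathcal O(n+\sqrt{n\kappa})$, which is optimal for $\kappa\ge n$ [Woodworth and Srebro, 2016]. Each of them pulls its query point back towards points stored by its estimator.

Several works have tried to avoid this device. Nitanda [2014] combined Nesterov's momentum with mini-batch SVRG. Liu *et al.* [2019] proposed AIGD, which combines a rescaled Nesterov momentum with SAGA, and stated that its cost is optimal. Driggs *et al.* [2022] analyzed the same momentum for a general class of estimators. Their bounds for the known estimators are not optimal in $n$, and they observed that optimal rates would follow from the construction of an "optimal estimator".

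**Contributions:** This paper studies the question behind these works: *can any incremental gradient estimator make classical momentum optimal?*

- We prove a lower bound for all linear unbiased estimators that evaluate at most $b$ gradients per iteration, and for their recursively biased variants. If gradients are estimated at $x_k+\gamma(x_k-x_{k-1})$ and $\Gamma=1+\gamma$, then the cost is
$$\widetilde\Omega\Big(b\sqrt{\Gamma\kappa}+\min\Big\{\kappa,\ \sqrt{n\kappa}\,\big(n/(b\Gamma)\big)^{1/10}\Big\}\Big).$$
- For $\kappa\ge n^{6/5}$, it follows that Nesterov's and Polyak's momentum lose a power of $n$ at every batch size. A method with one momentum vector can be nearly optimal only if $b=\widetilde{\mathcal O}(1)$ and $\Gamma=\widetilde\Theta(n)$.
- For AIGD we prove matching upper and lower bounds at every batch size. With one sample per iteration, its worst-case cost has the same order as the better of SAGA and full accelerated gradient descent.

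## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change. Let $f=\frac1n\sum_if_i$ with $n\ge2$, and let $x^\star$ minimize $F$.

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The function $h$ is closed and $\mu$-strongly convex, and $\kappa=L/\mu\ge1$.*

A *quadratic instance* has $f_i(x)=\frac12x^TA_ix$ with $0\preceq A_i\preceq LI$, and $h(x)=\frac\mu2\|x\|^2$. Our lower bounds use only such instances.

The SAGA estimator with batch size $b$ draws a uniform $b$-element set $B_k$ and returns

$$g_k=\frac1b\sum_{i\in B_k}\big(\nabla f_i(y_k)-\nabla f_i(\phi_i^k)\big)+\frac1n\sum_{i=1}^n\nabla f_i(\phi_i^k).\tag2$$

AIGD combines it with the updates

$$y_k=\tau z_k+(1-\tau)x_k,\qquad z_{k+1}=\mathrm{prox}_{\eta h}(z_k-\eta g_k),\qquad x_{k+1}=\tau z_{k+1}+(1-\tau)x_k,\tag3$$

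where $\tau\in(0,1]$ and $\eta>0$. It sets $\phi_i^{k+1}=x_{k+1}$ for $i\in B_k$. The scaling factor of [Liu *et al.*, 2019] is absent from (3) because dividing their variable $z$ by it removes it. We start from $z_0=\phi_i^0=x_0$ and write $T=n/b$.

| Momentum | Estimator | Cost for $\kappa\ge n^2$ | Source |
|---|---|---|---|
| Negative momentum | SVRG, SAGA | $\mathcal O(\sqrt{n\kappa})$ | Katyusha, SSNM |
| Nesterov | SAGA, best $b$ | $\mathcal O(n^{2/3}\sqrt\kappa)$ | [Driggs *et al.*, 2022] |
| Nesterov | SAGA, $b=1$ | $\Theta(n\sqrt\kappa)$ | Theorem 2 |
| Nesterov | SAGA, best $b$ | $\Theta(n^{2/3}\sqrt\kappa)$ | Theorem 2 |
| Nesterov, Polyak | any in Definition 1, $b=1$ | $\widetilde\Omega(n^{3/5}\sqrt\kappa)$ | Theorem 1 |
| Nesterov, Polyak | any in Definition 1, any $b$ | $\widetilde\Omega(n^{6/11}\sqrt\kappa)$ | Theorem 1 |

Table 1: Costs of momentum methods for Problem (1).

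**Algorithm 1** Momentum with a general estimator, for $h=\frac\mu2\|\cdot\|^2$

**Input:** $\alpha>0$, $\beta\in[0,1]$, $\gamma\ge0$. Write $\theta=1-\beta$ and $\Gamma=1+\gamma$.
**Initialize:** $x_{-1}=x_0$, and evaluate every $\nabla f_i(x_0)$.
**For** $k=0,1,\ldots$ **do**

1. Set $y_k=x_k+\gamma(x_k-x_{k-1})$.
2. Compute an estimate $g_k$ of $\nabla f(y_k)$.
3. Set $x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha(g_k+\mu y_k)$.

## 3 Momentum with General Incremental Estimators

### 3.1 The Class of Methods

Algorithm 1 uses the three-parameter family of [Lessard *et al.*, 2016]. It contains Polyak's momentum ($\gamma=0$) and Nesterov's ($\gamma=\beta$). Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Definition 1.** A *linear incremental estimator with budget $b\le n$* evaluates at most $b$ gradients $\nabla f_i(q)$ in iteration $k$. Each $q$ lies in the span of $x_0$ and the gradients evaluated before that iteration. The estimator returns

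$$g_k=\sum_{i}\sum_qc_{i,q}\nabla f_i(q),$$

where $q$ runs over all points at which $f_i$ has been evaluated so far. The indices, points and weights may be random and adaptive. With $p_{i,k}=\sum_qc_{i,q}\,q$, we require for a fixed $\vartheta\in[0,1]$ and every $i$ that

$$\mathbb E_k\,p_{i,k}-\frac{y_k}n=\vartheta\Big(p_{i,k-1}-\frac{y_{k-1}}n\Big),\tag4$$

where the right side is zero for $k=0$.

Any estimator that is unbiased component by component satisfies (4) with $\vartheta=0$. For instance, (2) has $p_{i,k}=\phi_i^k/n+\mathbf 1_{i\in B_k}(y_k-\phi_i^k)/b$. The definition also allows adaptive importance sampling, cyclic refreshing of a table, probes at points other than the iterates, and control variates fitted to the entire history. The case $\vartheta>0$ is the bias recursion of [Driggs *et al.*, 2022], and it includes the SARGE estimator studied there.

**Definition 2.** Such a method has *rate $r\in(0,1)$ with constant $K\ge2$* if, on every quadratic instance in every dimension and for all $i,k$,

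$$\mathbb E F(x_k)\le K(1-r)^kF(x_0),\qquad \mathbb E\|p_{i,k}\|^2\le K\|x_0\|^2 .$$

Its cost is $b/r$.

The second inequality excludes enormous weights. Only $\log K$ enters our bound, so $K$ may be any polynomial in $n$ and $\kappa$.

**Remark 1.** *On quadratic instances, eliminating $z_k$ from (3) gives Algorithm 1 with*
$$\alpha=\frac{\tau\eta}{1+\eta\mu},\qquad\beta=(1-\tau)\frac{1+\tau\eta\mu}{1+\eta\mu},\qquad\gamma=1-\tau .$$
*Thus AIGD and the strongly convex scheme of [Driggs* et al.*, 2022] both have $\Gamma\le2$.*

### 3.2 Comparison with Earlier Lower Bounds

Oracle lower bounds [Woodworth and Srebro, 2016] also apply to Katyusha, so they cannot distinguish momentum rules. Kidambi *et al.* [2018], Liu and Belkin [2020] and Assran and Rabbat [2020] showed that classical momentum can fail to accelerate plain SGD, or can diverge. Those results fix an estimator without variance reduction.

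Here the estimator is chosen to defeat our argument. It can learn the components as it runs, and it can add zero-mean noise that steers the iterates into directions it already knows.

The obstruction resembles the Nyquist condition for sampling a band of frequencies [Landau, 1967]. Momentum makes the iterates oscillate for many epochs, at frequencies above the rate at which each component is observed. Lemma 5 shows that such oscillations cannot be predicted, even with steering. Lemma 4 converts prediction error into new noise, by a Cauchy–Schwarz step familiar from survey sampling [Godambe and Joshi, 1965]. If the step size is large, this feedback is unstable.

### 3.3 Scope and Limitations

Our results concern constant parameters and convergence in expectation. Theorem 1 imposes the budget in each iteration. It therefore covers a snapshot computed over many iterations, but not occasional full passes as in SVRG. It does not cover biases outside (4), such as that of SAG. We do not claim that its exponent is sharp.

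## 4 Lower Bound Analysis

We first record three facts about the mean dynamics. We then construct the hard instance and prove the two main lemmas, from which Theorem 1 follows.

### 4.1 The Mean Dynamics

By (4) and induction, $\mathbb Ep_{i,k}=\mathbb Ey_k/n$. Along a direction in which $F$ has curvature $\lambda$, the sequence $\mathbb Ex_k$ therefore obeys the recursion with characteristic polynomial

$$\chi(z)=(1-z)^2-(\theta+s\Gamma)(1-z)+s,\qquad s=\alpha\lambda.\tag5$$

**Lemma 1.** *A method with rate $r$ satisfies $\alpha L\Gamma\le4$, $r^2\le4\alpha\mu$ and $r\theta\le4\alpha\mu$.*

*Proof.* Take $d=1$, $x_0=1$ and $A_i=\lambda-\mu$. If $z,z'$ are the roots of $\chi$, then $\mathbb Ex_k-z'\mathbb Ex_{k-1}=z^k(1-z')$. Here $z'\neq1$ because $\chi(1)>0$. So both roots have modulus at most $\sqrt{1-r}\le1-r/2$.

For $\lambda=L+\mu$, the inequality $0<\chi(-1)=2+2\beta-s(1+2\gamma)$ gives the first claim. For $\lambda=\mu$ we have $\alpha\mu=|1-z||1-z'|$. Both factors are at least $r/2$, and their sum is at least $\theta$. □

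**Lemma 2.** *Every such method has $b/r\ge b\sqrt{\Gamma\kappa}/4$. Moreover, let*

$$M=\min\{1/\theta,\ 1/(4\alpha\mu\Gamma),\ M_*\}\tag6$$

*for some $M_*>0$. If $\alpha LM\le Qb$ with $Q\ge1$, then $b/r\ge c\min\{\kappa/Q,\sqrt{b\kappa M_*/Q}\}$.*

*Proof.* Lemma 1 gives $r^2\le16/(\Gamma\kappa)$, which is the first claim. If $M=1/\theta$, then $r\le4\alpha\mu M\le4Qb/\kappa$. If $M=1/(4\alpha\mu\Gamma)$, then $\kappa\le4Qb\Gamma$ and the first claim suffices. If $M=M_*$, then $r^2\le4Qb/(\kappa M_*)$. □

**Lemma 3.** *Suppose $M\ge C_0\Gamma$ for a large constant $C_0$, and put $W=(\Gamma M)^{-1/2}$. For $s\in[W^2,16W^2]$, the roots of $\chi$ are a conjugate pair $z,\bar z$ with*

$$0\le1-|z|^2\le17/M,\qquad 0.9\sqrt s\le\operatorname{Im}z\le\arg z\le1.1\sqrt s .$$

*A unit impulse added to $x_{t_0}$ changes $y_{t_0+t}$, for $t\ge0$, by $2\operatorname{Re}(az^t)$, where $|a|\ge c/W$.*

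*Proof.* We have $\theta+s\Gamma\le17/M=17W\sqrt{\Gamma/M}$, and both $W$ and $\Gamma/M$ are small. Solving (5) gives the bounds on the roots, since $|z|^2=1-\theta-s\gamma$. The impulse response has $a=(\Gamma z-\gamma)/(z-\bar z)$, and (5) gives $|\Gamma z-\gamma|^2=1-\Gamma\theta\ge1/2$. □

We call a sequence $2\operatorname{Re}(az^t)$ a *free oscillation* with amplitude $a$.

### 4.2 The Hard Instance

Fix a method with rate $r$ and constant $K$. The constants $C_1,C_2,C_3$ below are chosen sufficiently large, in that order. Set

$$\nu=\lceil C_3\log(nK)\rceil,\qquad\varepsilon=2^{1-\nu},\qquad T'=T/\nu,\qquad M_*=T'^{6/5}\Gamma^{-1/5},$$

and define $M$ by (6). For the rest of Section 4, suppose towards a contradiction that

$$\alpha LM>C_2b\nu^4.\tag7$$

Lemma 1 then gives $(T'/\Gamma)^{6/5}\ge M/\Gamma\ge C_2\nu^4/4$. In particular, Lemma 3 applies, $b\le n/2$, and $T'\ge8C_1\nu^3\Gamma$.

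**Frequencies.** Let $N=\lfloor\min\{T',M\}/100\rfloor$ and $J=\lfloor M/N\rfloor$. Let $\omega_1,\dots,\omega_m$ be the multiples of $2\pi/N$ in $[2W,3W]$. We have

$$MW=\sqrt{M/\Gamma},\qquad T'W\ge(T'/\Gamma)^{2/5}\ge(M/T')^2 .$$

Both $MW$ and $T'W$ are large, so

$$m\ge4,\qquad J^2\le Cm.\tag8$$

Put $\lambda_0=W^2/\alpha$. By Lemma 3 and continuity, there are $\lambda_j\in[\lambda_0,16\lambda_0]$ whose roots $z_j$ have arguments $\omega_j$. On $\Omega=\mathbb R^m$, let $\Lambda=\operatorname{diag}(\lambda_j)$ and $\mathbf w=(1,\dots,1)/\sqrt m$.

**The space.** The construction imitates creation operators on a full Fock space. Let $E$ have an orthonormal basis $e_{ij}=e_{ji}$ indexed by unordered pairs of distinct components. Put $H=\lceil\nu M\rceil$ and

$$\mathcal H_0=\Omega,\qquad\mathcal H_{l+1}=\mathcal H_l\otimes E\otimes\Omega,\qquad\mathcal H'=\bigoplus_{l\le H+1}\mathcal H_l,\qquad\mathcal H=\bigoplus_{l\le H+2}\mathcal H_l .$$

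Thus $\mathcal H=\mathcal M\otimes\Omega$ with $\mathcal M=\mathbb Rv_0\oplus(\mathcal H'\otimes E)$, where $v_0$ is a unit vector. We let $\Lambda$ act on the last factor, and we start from $x_0=v_0\otimes\mathbf w$.

**The components.** Let $\epsilon_i=n^{-1/2}\sum_{j\ne i}\operatorname{sign}(j-i)\,e_{ij}$. Define $U_iq=q\otimes\epsilon_i\otimes\mathbf w$ for $q\in\mathcal H'$, and let $U_i$ vanish on $\mathcal H_{H+2}$. Let $\Pi_i$ be the orthogonal projector onto $\mathcal H'\otimes\operatorname{span}\{e_{ij}:j\ne i\}\otimes\Omega$, and let $\bar\Pi=\frac1n\sum_i\Pi_i$. Then

$$\|U_i\|\le1,\qquad U_i=\Pi_iU_i,\qquad\sum_iU_i=0,\qquad\|\bar\Pi\|\le2/n .$$

Set

$$A_i=\Lambda-\mu I+\sigma(U_i+U_i^T)+L'(\Pi_i-\bar\Pi),\qquad L'=\frac{C_1b\nu^4}{\alpha M},\qquad\sigma^2=\frac{\lambda_0L'}2.$$

Our choices give $\mu\le\lambda_0/4$, $2L'/n\le\lambda_0/4$ and $10\lambda_0\le L'\le L/4$. In addition,

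$$2\sigma|\langle x,U_ix\rangle|\le L'\|\Pi_ix\|^2+\tfrac{\lambda_0}2\|x\|^2 .$$

Hence $0\preceq A_i\preceq LI$. The Hessian of $F$ is exactly $\Lambda$, and $g_k=\sum_iA_ip_{i,k}$.

**Removing the bias.** Replace each sequence $a_k$ among $x_k,y_k,g_k,p_{i,k}$ by $a_k-\vartheta a_{k-1}$, and keep the same names. For $k\ge1$, the new sequences obey the updates of Algorithm 1 and satisfy

$$\mathbb E_kp_{i,k}=y_k/n,\qquad\mathbb E\|p_{i,k}\|^2\le4K,\qquad\mathbb E\|y_k\|^2\le4n^2K .$$

In particular, $\mathbb E_kg_k+\mu y_k=\Lambda y_k$. We use the new sequences from now on.

**New directions.** Let $S_i(k)$ be the span of the points at which $f_i$ was evaluated before iteration $k$. Let $B_k$ be the set of indices evaluated in iteration $k$. For $k\le H+1$, define

$$\mathcal M_k=\mathbb Rv_0\oplus\bigoplus_{i<j}\big(S_i(k)+S_j(k)\big)\otimes e_{ij}.$$

Each evaluation raises the level $l$ by at most one, so $S_i(k)\subset\mathcal H'$ for these $k$.

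If all $S_j(k)$ lie in $\mathcal M_k\otimes\Omega$, then that space is invariant under $\Lambda$, $\Pi_i$ and $U_i^T$. It also contains $U_iS_i(k)$. By induction, it therefore contains all gradients evaluated before iteration $k$. It then contains $x_k$, $y_k$, the evaluation points of iteration $k$, and every $p_{i,k}$.

Consequently, for $1\le k\le H$, the part of $g_k$ orthogonal to $\mathcal M_k\otimes\Omega$ equals $u_k\otimes\mathbf w$, where

$$u_k=\frac\sigma{\sqrt n}\sum_{i<j}P_{ij}^\perp(p_{i,k}-p_{j,k})\otimes e_{ij}.\tag9$$

Here $P^\perp_{ij}$ projects onto the orthogonal complement of $S_i(k)+S_j(k)$. Since $u_k\in\mathcal M_{k+1}\ominus\mathcal M_k$, the vectors $v_0,u_1,\dots,u_H$ are pairwise orthogonal.

### 4.3 Noise and Prediction Error

Let $\mathbf i=(i_1,\dots,i_\nu)$ be a tuple of independent uniform indices, independent of the run. Put $S_{\mathbf i}(k)=\sum_lS_{i_l}(k)$, and define the prediction error

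$$R_k=\mathbb E_{\mathbf i}\operatorname{dist}^2\big(y_k,S_{\mathbf i}(k)\big).$$

**Lemma 4** (Prediction error creates noise)**.** *For $1\le k\le H$,*
$$\mathbb ER_k\le\frac{2b\nu^2}{\sigma^2}\,\mathbb E\|u_k\|^2+8\nu n^2K\varepsilon .$$

*Proof.* We omit the index $k$. Define $\mathcal F_k$-measurable seminorms by

$$|q|_i^2=\mathbb E_{\mathbf i}\big[\operatorname{dist}^2(q,S_{\mathbf i})\mid i_1=i\big].$$

For $j\notin B$ we have $p_j\in S_j$, and so $|p_j|_j=0$. Except with probability at most $\varepsilon$, one of $i_2,\dots,i_\nu$ lies outside $B$. By (9),

$$\sum_i|p_i|_i^2\le\frac\nu n\sum_{i\in B}\sum_{j\notin B}\|P_{ij}^\perp p_i\|^2+\varepsilon\sum_i\|p_i\|^2\le\frac{\nu\|u\|^2}{\sigma^2}+\varepsilon\sum_i\|p_i\|^2.$$

Let $G$ be the set of indices $i$ with $\Pr(i\in B\mid\mathcal F_k)\le2b/n$. It has at least $n/2$ elements. For $i\in G$, the Jensen and Cauchy–Schwarz inequalities give

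$$|y|_i^2\le n^2\big(\mathbb E_k[\mathbf 1_{i\in B}|p_i|_i]\big)^2\le2bn\,\mathbb E_k|p_i|_i^2.$$

The tuple $\mathbf i$ meets $G$ except with probability at most $\varepsilon$. By symmetry among its entries,

$$R\le\frac\nu n\sum_{i\in G}|y|_i^2+\varepsilon\|y\|^2.$$

Combining the three inequalities proves the lemma. □

For a unit vector $v\in\mathcal M$ and $q\in\mathcal H$, write $q^v=(v^T\otimes I)q\in\Omega$. Define $R_t^v=\mathbb E_{\mathbf i}\operatorname{dist}^2(y_t^v,S_{\mathbf i}(t)^v)$.

**Lemma 5** (Oscillations cannot be predicted)**.** *Let $t_0\ge1$, and let $v$ be measurable with respect to a $\sigma$-field $\mathcal G\subset\mathcal F_{t_0}$. Assume that:*

*(a) coordinate $j$ of $\mathbb E[y^v_{t_0+t}\mid\mathcal G]$ equals $2\operatorname{Re}(a_jz_j^t)$ for $t\ge0$, with $|a_j|\ge A/\sqrt m>0$;*

*(b) all spaces $S_i(t_0)^v$ lie in a fixed subspace $V_0\subset\Omega$ of dimension at most two.*

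*Then*
$$\sum_{t_0\le t<t_0+M}\mathbb E\big[\nu R_t^v+\varepsilon\|y_t^v\|^2\,\big|\,\mathcal G\big]\ge\frac{cMA^2}\nu .$$

*Proof.* All expectations in this proof are conditional on $\mathcal G$. For $0\le l<J$, block $l$ consists of the $N$ iterations starting at $t_l=t_0+lN$. Put

$$\varphi_l=\frac1{NA^2}\sum_{t\in\text{block }l}\mathbb E\big[\nu R_t^v+\varepsilon\|y_t^v\|^2\big],\qquad\Phi=\sum_{l<J}\varphi_l .$$

It suffices to show that $\Phi\ge cJ/\nu$.

*Step 1: extracting the amplitudes.* Consider the $N\times2m$ matrix with columns $(z_j^t)_{t<N}$ and their conjugates. If every $|z_j|$ were $1$, these columns would be orthogonal with norm $\sqrt N$. In fact $|z_j|=e^{-\delta_j}$ with $0\le N\delta_j\le0.1$. Expanding $e^{-t\delta_j}$ in a power series shows that the damping changes the matrix by at most $(e^{0.1}-1)\sqrt N$ in operator norm. So the matrix has a left inverse of norm at most $2/\sqrt N$.

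Let $D_{j\cdot}$ be the row of this inverse that corresponds to $z_j$. Let $X_l$ be the $m\times m$ matrix whose $j$-th column is

$$\frac1{a_jz_j^{lN}}\sum_{t<N}D_{jt}\,y^v_{t_l+t}.$$

Given $\mathcal F_{t_l}$, the conditional mean of the future of $y^v$ is a free oscillation in each coordinate. Therefore

$$\mathbb EX_0=I,\qquad\mathbb E[X_{l+1}-X_l\mid\mathcal F_{t_l}]=0.\tag{10}$$

Since $|z_j|^{lN}\ge c$, every orthogonal projector $P$ on $\Omega$ satisfies

$$\|PX_l\|_F^2\le\frac{Cm}{NA^2}\sum_{t\in\text{block }l}\|Py_t^v\|^2.\tag{11}$$

*Step 2: comparing with older information.* Draw $\nu$ independent copies of $\mathbf i$. Let $P_l$ project onto the sum of $V_0$ and the spaces $S_{\mathbf i}(t_l)^v$ of these tuples. Put $P_{-1}=P_0$ and $P_l^\perp=I-P_l$.

Call a tuple *idle* if none of its indices is evaluated in block $l-1$ or block $l$. For $l=0$, consider only block $0$. Given the run, the tuples are idle independently, each with probability at least $1-2\nu bN/n\ge1/2$. So no tuple is idle with probability at most $\varepsilon$.

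For an idle tuple and $t$ in block $l$, the space $S_{\mathbf i}(t)^v$ lies in the range of $P_{l-1}$. Hence $\mathbb E\|P_{l-1}^\perp y_t^v\|^2\le\mathbb E[\nu R_t^v+\varepsilon\|y_t^v\|^2]$, and (11) yields

$$\mathbb E\|P_l^\perp X_l\|_F^2\le\mathbb E\|P_{l-1}^\perp X_l\|_F^2\le Cm\varphi_l.\tag{12}$$

Counting evaluations also gives $\mathbb E\operatorname{rank}(P_l-P_{l-1})\le\nu^2bN/n\le\nu$.

*Step 3: a trace identity.* Put $\Psi_l=\mathbb E\operatorname{tr}(P_l^\perp X_l)$. Then $\Psi_0=m-\dim V_0\ge m/2$. The projector $P_{l-1}$ is determined by $\mathcal F_{t_{l-1}}$ and the tuples. So (10) gives

$$\Psi_{l-1}-\Psi_l=\mathbb E\operatorname{tr}\big((P_l-P_{l-1})X_l\big).$$

Zero-mean noise added by the estimator cancels in this identity, whatever its size. By Cauchy–Schwarz and (12),

$$|\Psi_{l-1}-\Psi_l|\le C\sqrt{\nu m\varphi_l},\qquad|\Psi_l|\le Cm\sqrt{\varphi_l}.$$

Choose $l$ with $\varphi_l\le\Phi/J$ and telescope from $0$ to $l$. Using (8), we obtain

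$$\frac m2\le Cm\sqrt{\Phi/J}+C\sqrt{\nu mJ\Phi}\le Cm\sqrt{\nu\Phi/J}.$$

Thus $\Phi\ge cJ/\nu$. □

### 4.4 The Main Result

**Theorem 1.** *Suppose that Algorithm 1, with any parameters and any linear incremental estimator with budget $b$, has rate $r$ with constant $K$. Then*

$$\frac br\ge c\,b\sqrt{\Gamma\kappa}+\frac c{\log^4(nK)}\min\left\{\kappa,\ \sqrt{n\kappa}\left(\frac n{b\Gamma}\right)^{1/10}\right\}.$$

*In particular, if $\kappa\ge n^{6/5}$, then*

$$\frac br\ge\frac{c\sqrt{n\kappa}}{\log^4(nK)}\max\left\{\Big(\frac n\Gamma\Big)^{1/22},\ b^{1/12}\right\}.\tag{13}$$

**Remark 2.** *For $\gamma\le1$, inequality (13) gives the bound $\widetilde\Omega(n^{6/11}\sqrt\kappa)$. Its second term shows that large batches lose a power of $b$ for every $\gamma$. In contrast, mini-batch Katyusha keeps the optimal cost up to $b=\sqrt n$ [Allen-Zhu, 2018].*

**Proof of Theorem 1.** We first refute (7) by applying Lemma 5 in two ways.

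*The initial direction.* Take $v=v_0$, $t_0=1$, trivial $\mathcal G$ and $V_0=\operatorname{span}\{\mathbf w,\Lambda\mathbf w\}$. Before the bias was removed, $\mathbb Ey_t^{v_0}$ was a free oscillation in each coordinate, starting from $\mathbf w$. Its amplitudes therefore had modulus at least $1/(2\sqrt m)$. Removing the bias and starting at time $1$ multiplies them by $z_j-\vartheta$, and $|z_j-\vartheta|\ge\operatorname{Im}z_j\ge W$. So we may take $A=W/2$.

*The new directions.* For $1\le k\le H$ with $u_k\ne0$, take $v=u_k/\|u_k\|$, $t_0=k+1$, $\mathcal G=\mathcal F_{k+1}$ and $V_0=\{0\}$. Here $x_k^v=0$ and $x_{k+1}^v=-\alpha\|u_k\|\mathbf w$. By Lemma 3, we may take $A=c\alpha\|u_k\|/W$.

These directions are orthonormal. Hence $\sum_vR_t^v\le R_t\le\|y_t\|^2$ and $\sum_v\|y_t^v\|^2\le\|y_t\|^2$. Weight the inequality for direction $k$ by $e^{-k/M}$ and sum:

$$\sum_{t\ge1}e^{-t/M}\,\mathbb E\big[\nu R_t+\varepsilon\|y_t\|^2\big]\ge\frac{cM}\nu\Big(W^2+\frac{\alpha^2}{W^2}\sum_{k=1}^He^{-k/M}\,\mathbb E\|u_k\|^2\Big).$$

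Let $Z=\sum_{t=1}^He^{-t/M}\mathbb ER_t$, which is finite. Since $e^{-H/M}\le\varepsilon$, the left side is at most $\nu Z+C\nu n^2KM\varepsilon$. On the right we use Lemma 4 and the identity $\alpha^2\sigma^2/W^2=C_1b\nu^4/(2M)$. This gives

$$\nu Z+CC_1\nu^2n^2KM\varepsilon\ge\frac{cMW^2}\nu+cC_1\nu Z,$$

where $c$ and $C$ do not depend on $C_1$. Choose $C_1\ge1/c$. Then $W^2\le C\nu^3n^2K2^{-\nu}$. But $W^2\ge M^{-2}\ge n^{-3}$, which is a contradiction when $C_3$ is large.

Thus $\alpha LM\le C_2b\nu^4$. Lemma 2 now gives the first bound, because $\sqrt{b\kappa T^{6/5}\Gamma^{-1/5}}=\sqrt{n\kappa}\,(n/(b\Gamma))^{1/10}$.

For (13), put $\delta=n/(b\Gamma)\le n$. Apart from the logarithm, the two terms of the first bound are $\sqrt{n\kappa}$ times $(b/\delta)^{1/2}$ and $\delta^{1/10}$. Take their geometric means with weights $(1/11,10/11)$ and $(1/6,5/6)$. □

## 5 The Exact Complexity of AIGD

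For the estimator (2), a scalar instance gives a stronger bound, and this bound is attained. Put

$$\mathcal C=n+b\sqrt\kappa+\min\{\kappa,\ n\sqrt{\kappa/b}\}.$$

**Theorem 2.** *Consider AIGD, given by (2) and (3), with $1\le b\le n$.*

*(i) For any $\tau$ and $\eta$, if $\mathbb EF(x_k)=\mathcal O((1-r)^k)$ on every one-dimensional quadratic instance, then $b/r\ge c\,\mathcal C$. The implied constant may depend on the instance.*

*(ii) Under Assumptions 1 and 2, suitable $\tau$ and $\eta$ give*
$$\mathbb E[F(x_k)-F(x^\star)]\le\mathrm{poly}(n,\kappa)\,(1-cb/\mathcal C)^k\,[F(x_0)-F(x^\star)].$$

**Remark 3.** *For $b=1$ and $\kappa=n^2$, the cost is $\Omega(n^2)$, while [Liu* et al.*, 2019] states $\mathcal O(n^{3/2})$. That paper changes its step in the last iteration. Our statement concerns the preceding iterates, for which its inequality (8) asserts the same rate. Its proof uses a condition that reads $\beta\theta>2/(\alpha-1)$ in its own notation. In ours, this forces $\eta<1/(2L)$, which yields only an unaccelerated rate.*

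**Proof of Theorem 2(i).** Let $f_1=Lx^2/2$, and let the other components vanish. As long as index $1$ is not sampled, $g_k=Lx_0/n$, and the iterates follow a deterministic sequence that does not tend to zero. This event has probability $(1-b/n)^k$, so $b/r\ge n$.

Lemmas 1 and 2 use only scalar instances, so they apply here. It remains to prove $\alpha LM\le C_2b$ for $M_*=T^2$. Suppose not. By Lemma 1, $M$ and $T$ are then as large as we wish.

Set $L'=C_1b/(\alpha M)\le L$ and $n'=\lceil nW^2/(\alpha L')\rceil\le n/2$. Take $A_i=L'$ for $i\le n'$, $A_i=0$ otherwise, and $x_0=1$. Then $s=\alpha(\mu+n'L'/n)$ lies in $[W^2,3W^2]$.

For a random sequence, write $[\![w]\!]^2=\sum_k\mathbb Ew_k^2$. By hypothesis, $0<[\![y]\!]<\infty$. Let $\xi_k=g_k-\nabla f(y_k)$. The sequence $y$ is the sum of its mean and the responses to the impulses $-\alpha\xi_k$, and these terms are orthogonal in $L^2$.

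A free oscillation has squared norm

$$\frac{2|a|^2}{1-|z|^2}+2\operatorname{Re}\frac{a^2}{1-z^2},$$

and the first term dominates by Lemma 3. Taking differences at lag $\ell=\lceil1/(2W)\rceil\le T$ multiplies its amplitude by $z^\ell-1$, whose modulus is at least $c$. Passing from $y_k$ to

$$d_k=\mathbb E_kx_{k+1}-y_k=(\beta-\gamma)(x_k-x_{k-1})-sy_k$$

multiplies the amplitude by a factor of modulus at most $CW$. Therefore

$$[\![y]\!]^2\ge\frac{c\alpha^2M}{W^2}[\![\xi]\!]^2,\qquad[\![y_{\cdot+\ell}-y]\!]\ge c[\![y]\!],\qquad[\![d]\!]\le CW[\![y]\!].\tag{14}$$

Let $e_k^i=y_k-\phi_i^k$. The table obeys

$$\phi_i^{k+1}-\phi_i^k=\mathbf 1_{i\in B_k}(e_k^i+d_k-\alpha\xi_k).$$

In the terms $e_k^i+d_k$, split the indicator into its mean $1/T$ and a martingale difference. Summing over $\ell$ steps gives

$$[\![\phi_i^{\cdot+\ell}-\phi_i]\!]\le\big(\ell/T+\sqrt{\ell/T}\big)[\![e^i+d]\!]+\alpha\ell[\![\xi]\!].$$

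With (14), this implies $c[\![y]\!]\le4[\![e^i]\!]+CM^{-1/2}[\![y]\!]$. Hence $[\![e^i]\!]\ge c[\![y]\!]$.

At most half of the components are nonzero, and $b\le n/2$. The variance formula for sampling without replacement therefore gives

$$[\![\xi]\!]^2\ge\frac{L'^2}{4bn}\sum_{i\le n'}[\![e^i]\!]^2\ge\frac{cL'W^2}{\alpha b}[\![y]\!]^2 .$$

By (14), $[\![y]\!]^2\ge cC_1[\![y]\!]^2$, which is impossible for large $C_1$. □

**Proof of Theorem 2(ii).** Write $D(u)=f(u)-f(y_k)-\langle\nabla f(y_k),u-y_k\rangle$ and $\Delta=\mathbb E_k\|x_{k+1}-y_k\|^2$. Let $a=\eta\tau\le1/(4L)$. We combine smoothness of $f$, the optimality condition of the proximal step, and the inequality

$$-\langle\xi_k,x_{k+1}-y_k\rangle\le a\|\xi_k\|^2+\frac{\|x_{k+1}-y_k\|^2}{4a}.$$

This gives the standard estimate

$$\begin{aligned}\mathbb E_k\Big[F(x_{k+1})&-F(x^\star)+\frac{\tau(1+\eta\mu)}{2\eta}\|z_{k+1}-x^\star\|^2\Big]\\ \le{}&(1-\tau)\big(F(x_k)-F(x^\star)\big)+\frac\tau{2\eta}\|z_k-x^\star\|^2\\&+a\,\mathbb E_k\|\xi_k\|^2-\frac L2\Delta-\tau D(x^\star)-(1-\tau)D(x_k).\end{aligned}\tag{15}$$

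Put $Q_k(u)=\frac1n\sum_i\|\nabla f_i(\phi_i^k)-\nabla f_i(u)\|^2$. Assumption 1 implies $\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(y_k)\|^2\le2LD(u)$. Hence

$$b\,\mathbb E_k\|\xi_k\|^2\le4LD(u)+2Q_k(u).\tag{16}$$

**Case 1: $u=x^\star$.** This is the variance bound of [Liu *et al.*, 2019]. The table update gives

$$\mathbb E_kQ_{k+1}(x^\star)\le\Big(1-\frac1T\Big)Q_k(x^\star)+\frac{4LD(x^\star)+2L^2\Delta}T.$$

Add $4aT/b$ times this inequality to (15) and use (16). Choose $\tau=\kappa^{-1/2}$ and $\eta=\min\{b,\sqrt\kappa\}/(20L)$. The coefficients of $D(x^\star)$ and $\Delta$ are then nonpositive. The resulting potential contracts at rate $c\min\{\tau,\eta\mu,1/T\}$, for a cost of $\mathcal O(n+b\sqrt\kappa+\kappa)$.

**Case 2: $u=x_k$.** This follows [Driggs *et al.*, 2022]. Refreshed entries contribute nothing to $Q_{k+1}(x_{k+1})$. Young's inequality therefore gives

$$\mathbb E_kQ_{k+1}(x_{k+1})\le\Big(1-\frac1{2T}\Big)Q_k(x_k)+3T\big(4LD(x_k)+2L^2\Delta\big).$$

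Add $8aT/b$ times this inequality to (15) and use (16). Choose $a=\min\{1,b/T^2\}/(200L)$ and $\tau=\eta\mu=\sqrt{a\mu}$. The coefficients of $D(x_k)$ and $\Delta$ are nonpositive. The rate is $c\min\{\tau,1/T\}$, for a cost of $\mathcal O(n+b\sqrt\kappa+n\sqrt{\kappa/b})$.

In both cases, strong convexity bounds the initial potential by $\mathrm{poly}(n,\kappa)[F(x_0)-F(x^\star)]$. Taking the better case proves the claim. □

## 6 Conclusions

We showed that no linear unbiased incremental estimator with polynomially bounded weights gives constant Nesterov or Polyak momentum the optimal finite-sum complexity. Within this class, the momentum rule itself has to change. For AIGD we found the order of the cost at every batch size, and its minimum is $\Theta(n+\min\{\kappa,n^{2/3}\sqrt\kappa\})$. For general estimators, the right exponent of $n$ between $6/11$ and $2/3$ remains open, as do the cases of varying parameters and amortized budgets.
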